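# Interior point algorithms below the $\sqrt n$ bound when a small fraction of the constraints may be violated

Claude

*Autonomous unpublished manuscript*

**Abstract**

A barrier function with a finite boundary value suggests that constraints can be crossed at a finite price. In this paper we show that crossing a small fraction $\eta$ of them lowers the exponent of $n$ in the iteration bound. Assume that a well-centered strictly feasible point is given, and let $L=\log(2/\epsilon)$. For every linear or convex quadratic program with $n$ inequality constraints, we find a point that violates fewer than $\eta n$ constraints and whose objective value exceeds the optimum by at most $\epsilon$ times the initial duality gap. This takes $\mathcal O\big((n/\eta)^{1/3}L^{4/3}\log n+\eta^{-1}L^2\log^2 n\big)$ Newton systems. For a $P_*(\kappa)$-linear complementarity problem, $\lceil 10(1+2\kappa)\eta^{-1}L^2\rceil$ Newton systems suffice, independently of $n$, if up to $\eta n$ indices are released from the sign and complementarity conditions. The number of violations is bounded, but their size is not. As a consequence, we go below $\sqrt n$ with no exceptional constraint for projection problems with a sufficiently sparse, bounded optimal multiplier.

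**MSC:** 90C05; 90C20; 90C33; 90C51

**Keywords:** interior point method; finite barrier; complexity; violated constraints; linear complementarity problem

## 1 Introduction

We study two problems. The first is the linear complementarity problem (LCP)

$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0, \tag{1.1}$$

in which $M\in\mathbf R^{n\times n}$ is a $P_*(\kappa)$-matrix for a given $\kappa\ge0$. This means that

$$\sum_{i}\big(w_i[Mw]_i\big)_-\le(1+4\kappa)\sum_i\big(w_i[Mw]_i\big)_+\quad\text{for all }w\in\mathbf R^n, \tag{1.2}$$

where $t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$. The second is the convex quadratic program

$$\min\ f(y):=c^Ty+\tfrac12y^TQy\quad\text{subject to}\quad Ay\ge b, \tag{1.3}$$

where $A\in\mathbf R^{n\times d}$ has rows $a_i^T$ and $Q$ is symmetric positive semidefinite. Linear optimization (LO) is the case $Q=0$. We will return to the following two examples.

**Example 1.1** Suppose that the constraints of (1.3) are random, and that we seek a point which satisfies a fresh constraint with probability $1-\eta$ and is as good as the best point satisfying all of them. This is the setting of the scenario approach to uncertain programs [1]. With $f=0$ it includes learning a separating halfspace, whose parallel complexity is studied in [2]. Here a small fraction of violated constraints is part of the problem statement.

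**Example 1.2** For $Q=I$ and $c=0$, problem (1.3) asks for the projection of the origin onto a polyhedron. Its optimality conditions are (1.1) with $M=AA^T$, $q=-b$ and $y=A^Tx$. Nonnegative least squares and the hard-margin support vector machine without offset lead to LCPs of this form.

Interior point methods (IPMs) reduce the duality gap by a constant factor with $\mathcal O(\sqrt n)$ Newton systems for LO (Renegar [3]) and with $\mathcal O((1+\kappa)\sqrt n)$ systems for $P_*(\kappa)$-LCP (Kojima-Megiddo-Noma-Yoshise [4]). Peng-Roos-Terlaky [5] and Bai-El Ghami-Roos [6] brought large-update methods for LO within a factor $\log n$ of this bound. Ai-Zhang [7] attained it in a wide neighborhood. Lee-Sidford [8] replaced $n$ by the rank of $A$ for LO, up to logarithmic factors. Recently, Ma-Végh-Vladu [9] obtained the alternative bound $\mathcal O(n^{9/8}\sqrt{1+\kappa})$. Jiang-Kyng-Zöcklein [10] solved LO with logarithmically many matrix inversions, but they recenter by a long sequence of coordinate steps instead of Newton steps.

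Exponents below $1/2$ are known for special structures. Examples are unit capacity flows (Mądry [11], Kathuria-Liu-Sidford [12]) and symmetric $M$-matrices (Vladu [13]). The exponent $1/3$ is also known for approximate undirected flows and for $\ell_1$ and $\ell_\infty$ regression, where the dependence on the inverse accuracy is polynomial [14–16].

It was asked in [6] whether a different barrier can improve the best known iteration bound. Bai-El Ghami-Roos [17] had introduced an exponential barrier term which is finite on the boundary. Cho [18] studied its parametric form $(p^{\sigma(1-t)}-1)/\sigma$ for $P_*(\kappa)$-LCP and obtained a bound of order $(1+2\kappa)\sqrt n\log n$ per update for each fixed $p\ge\exp(1)$. In both papers $\sigma$ is chosen so large that the boundary is never reached, so no advantage is drawn from the finiteness of the barrier.

This leads us to let the iterates cross the boundary and to count the crossings. Starting from a well-centered strictly feasible point, and with $L=\log(2/\epsilon)$, we prove the following.

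* For (1.1), $\lceil10(1+2\kappa)\eta^{-1}L^2\rceil$ Newton systems give a solution of $s=Mx+q$ which, outside fewer than $\eta n$ indices, is positive and has $\epsilon$ times the initial gap or less (Theorem 4.2).
* For (1.3), the dual variables can in addition be kept exactly feasible. We obtain a point that violates fewer than $\eta n$ constraints, together with a certificate that its value exceeds the optimum of the *original* problem by at most $\epsilon$ times the initial gap. This takes
$$\mathcal O\big((n/\eta)^{1/3}L^{4/3}\log n+\eta^{-1}L^2\log^2n\big)$$
Newton systems (Theorem 4.3).

The second statement is the main result. It needs no structural assumption on $A$. For polylogarithmic $L$ it gives the exponent $1/3$ when $\eta$ is fixed, and the exponent $1/2-\gamma$ when $n^{1/2+3\gamma}$ violations are allowed, $0<\gamma\le1/6$. To our knowledge, no exponent below $1/2$ with polylogarithmic dependence on the accuracy was known for this task.

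We also remove the need for a starting point, under norm bounds on the data and on a solution. For Example 1.1 with fixed $\eta$, the dependence on $d$ then becomes $d^{1/3}$, up to logarithms, where sampling followed by [8] gives $d^{1/2}$. For Example 1.2 with $h$ nonzero multipliers, it gives $h^{4/3}n^{1/3}+h^2$, up to logarithms, with no exceptional constraints.

The ingredients have earlier sources. Short affine scaling steps without centering were analyzed by Monteiro-Adler-Resende [19]. Shifted constraints appear in Freund [20], and modifying the instance to shorten the path is central to [11, 12]. Our inner loop adapts the width reduction argument of Christiano-Kelner-Mądry-Spielman-Teng [14]. What is new is the use of these tools to confine all errors of a constant-accuracy inner solver to the right-hand sides of few constraints. This gives high accuracy on the other constraints and in the objective.

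Section 2 describes a generic algorithm with shifted constraints. Section 3 constructs its search directions. Section 4 contains the complexity results, and Section 5 lists open questions.

Products, quotients and absolute values of vectors are taken componentwise. The vector of ones is $\mathbf e$, the Euclidean norm is $\|\cdot\|$, and logarithms are natural. We assume $n\ge2$ and work in exact real arithmetic. A *Newton system* is a linear system with matrix $M+D$ for (1.1), or $Q+A^TDA$ for (1.3), where $D$ is a positive diagonal matrix. Between two systems, Algorithms 1 and 2 use only a constant number of matrix-vector products and componentwise operations.

## 2 Preliminaries

We treat both problems in one framework. The *linear equations* of (1.1) are $s=Mx+q$. Those of (1.3) are

$$s=Ay-b,\qquad A^Tx=Qy+c. \tag{2.1}$$

A *direction* is a solution $(\Delta x,\Delta s)$ of the corresponding homogeneous equations. For (1.3) it comes with a vector $\Delta y$, which is added to $y$ whenever $(\Delta x,\Delta s)$ is added to $(x,s)$.

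A solution $(x^0,s^0)$ of the linear equations is called *well centered* if

$$x^0>0,\qquad s^0>0,\qquad x^0s^0\ge\frac{(x^0)^Ts^0}{2n}\,\mathbf e. \tag{2.2}$$

The following form of weak duality does not require $s\ge0$.

**Lemma 2.1** *Let $(y,x,s)$ satisfy (2.1) with $x\ge0$, and let $\hat s\ge s$. Then $f(y)\le f(y')+x^T\hat s$ for every $y'$ with $Ay'\ge b$.*

*Proof* By convexity and (2.1),
$$f(y')-f(y)\ge x^TA(y'-y)\ge x^T(b-Ay)=-x^Ts\ge-x^T\hat s.\qquad\square$$

The algorithm keeps the linear equations exact. It also keeps shifts $\xi,\zeta\ge0$ for which
$$\hat x:=x+\xi>0,\qquad \hat s:=s+\zeta>0 .$$
At an index where both shifts vanish, the original sign conditions hold. Each step aims at multiplying all products $\hat x_i\hat s_i$ by $1-\theta$, and its error is measured in the $\ell_1$-norm.

**Definition 2.2** Let $\hat x,\hat s>0$, $0<\theta<1$ and $\Gamma\ge\frac12$. A direction is a *$\Gamma$-direction* at $(\hat x,\hat s)$ if

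(i) $\max\{\hat x_i+\Delta x_i,\ \hat s_i+\Delta s_i\}>0$ for every $i$;

(ii) $\|(\hat x+\Delta x)(\hat s+\Delta s)-(1-\theta)\hat x\hat s\|_1\le\Gamma\theta^2\,\hat x^T\hat s$.

The step is never shortened. If a product falls below the barrier parameter $\mu$, the corresponding bound is moved.

**Algorithm 1** The generic algorithm with shifts

```
Input:
  a fraction η in (0,1]; an accuracy ε in (0,1); a constant Γ ≥ 1/2;
  a well-centered point (x⁰, s⁰).
begin
  L := log(2/ε);  θ := η/(20ΓL);  T := ⌈L/θ⌉;
  x := x⁰;  s := s⁰;  ξ := 0;  ζ := 0;  μ := (x⁰)ᵀs⁰/(4n);
  repeat T times (outer loop)
    compute a Γ-direction (Δx, Δs) at (x + ξ, s + ζ);
    x := x + Δx;  s := s + Δs;  μ := (1 − θ)μ;
    for each i with (x_i + ξ_i)(s_i + ζ_i) < μ do
      if x_i + ξ_i > 0 then ζ_i := μ/(x_i + ξ_i) − s_i
      else ξ_i := μ/(s_i + ζ_i) − x_i;
end
```

Since $L>\log2$ and $\Gamma\ge\frac12$, we always have

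$$\theta<0.15,\qquad T\le 2L/\theta. \tag{2.3}$$

## 3 New algorithm

We now specify the directions. For (1.1) a single Newton system is enough.

**Lemma 3.1** *Let $M$ be a $P_*(\kappa)$-matrix and $\hat x,\hat s>0$. The system*
$$\Delta s=M\Delta x,\qquad \hat s\Delta x+\hat x\Delta s=-\theta\hat x\hat s \tag{3.1}$$
*has a unique solution, which is a $\Gamma$-direction with $\Gamma=(1+2\kappa)/2$.*

*Proof* A solution of the homogeneous system satisfies $\Delta x_i\Delta s_i=-(\hat s_i/\hat x_i)\Delta x_i^2\le0$, so (1.2) forces $\Delta x=0$. Thus (3.1) is uniquely solvable.

Put $u:=\Delta x/\hat x$ and $v:=\Delta s/\hat s$, so that $u+v=-\theta\mathbf e$. Then $(1+u_i)+(1+v_i)>0$, which gives (i). The vector in (ii) equals $\Delta x\Delta s=\hat x\hat s\,uv$. Since $u_iv_i\le\theta^2/4$, its positive entries sum to at most $\theta^2\hat x^T\hat s/4$. By (1.2), its $\ell_1$-norm is at most $(2+4\kappa)\theta^2\hat x^T\hat s/4$. $\square$

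This direction may make some $x_i$ negative, and then Lemma 2.1 is lost. For (1.3) we construct a direction with $|\Delta x|\le\hat x/2$. In the rest of this section we fix $\hat x,\hat s>0$, $\mu>0$ and $\theta\in(0,1)$, and define

$$\omega:=\frac{\hat x\hat s}{\mu},\qquad\langle w,w'\rangle:=\sum_i\omega_iw_iw_i',\qquad m:=\theta^2\langle\mathbf e,\mathbf e\rangle .$$

We assume that

$$\omega\ge\mathbf e,\qquad m\le n. \tag{3.2}$$

Directions are written in the scaled form $u=\Delta x/\hat x$, $v=\Delta s/\hat s$. They satisfy $\Delta s=A\Delta y$ and $A^T\Delta x=Q\Delta y$. For any two directions we therefore have $\langle u,v'\rangle=\Delta y^TQ\Delta y'/\mu$, and so

$$\langle u,v'\rangle=\langle u',v\rangle,\qquad\langle u,v\rangle\ge0. \tag{3.3}$$

For a weight vector $r\ge\mathbf e$, consider the direction determined by

$$ru+v=-\theta\mathbf e. \tag{3.4}$$

With $D:=\operatorname{diag}(\hat x/(r\hat s))$, it is obtained from the Newton system
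$$(Q+A^TDA)\Delta y=-\theta A^T(\hat x/r).$$
The kernel of this symmetric matrix lies in the kernel of $A$. Hence the system is solvable, and $(u,v)$ is unique. Define the *energy*

$$E(r):=-\theta\langle\mathbf e,u\rangle=\langle u,ru\rangle+\langle u,v\rangle .$$

**Lemma 3.2** *Let $(u,v)$ solve (3.4) and let $r'\ge r\ge\mathbf e$. Then*

(i) $0\le\langle u,ru\rangle\le E(r)\le m$;

(ii) $E(r')\le E(r)$;

(iii) *if $r'_i=2r_i$ for all $i$ in a set $J$, then $E(r)-E(r')\ge\frac12\sum_{i\in J}\omega_ir_iu_i^2$.*

*Proof* By (3.3), $\langle u,u\rangle\le\langle u,ru\rangle\le E(r)$. The Cauchy-Schwarz inequality gives $E(r)\le\sqrt{m\langle u,u\rangle}\le\sqrt{mE(r)}$, which proves (i).

Let $(u',v')$ be the solution for $r'$. Note that $\langle u',ru+v\rangle=-\theta\langle u',\mathbf e\rangle=E(r')$. Using the symmetry in (3.3), we get
$$\begin{aligned}\langle u-u',\,r(u-u')+v-v'\rangle&=\langle u,ru+v\rangle-2\langle u',ru+v\rangle+\langle u',ru'+v'\rangle\\&=E(r)-E(r')-\langle u',(r'-r)u'\rangle .\end{aligned}$$
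Since $\langle u-u',v-v'\rangle\ge0$, it follows that
$$E(r)-E(r')\ge\sum_i\omega_i\big(r_i(u_i-u_i')^2+(r_i'-r_i)(u_i')^2\big).$$
All terms are nonnegative, which gives (ii). For (iii), use $(u_i-u_i')^2+(u_i')^2\ge u_i^2/2$. $\square$

The new direction is an average of solutions of (3.4). Set

$$\sigma:=30+8\log n,\qquad\rho:=\max\{1,(m/\sigma)^{1/3}\},\qquad N:=\lceil\sigma\rho\rceil, \tag{3.5}$$

$$\phi(t):=\max\big\{1,\exp\big(\sigma(t-\tfrac14)\big)\big\}.$$

The function $\phi$ is a reflected and truncated form of the finite exponential barrier term of [17, 18]. We use it as the weight of a dual variable that has already moved by the relative amount $t$. The truncation keeps the weight equal to one at most indices, and at those indices the unweighted Newton equation holds exactly.

**Algorithm 2** A direction that keeps the dual variables positive

```
begin
  z := 0;  ℓ := 0;
  while fewer than N directions have been accepted do (inner loop)
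    r_i := 2^(ℓ_i) φ(z_i) for all i;
    solve (3.4) for (u, v);
    J := { i : |u_i| > ρ };
    if J is nonempty then reject (u, v) and set ℓ_i := ℓ_i + 1 for i in J
    else accept (u, v) and set z := z + |u|/N;
  return the average of the N accepted directions;
end
```

The weights $r$ never decrease during the inner loop.

**Lemma 3.3** *Summed over all rejections,*
$$\sum_{\text{rejections}}\ \sum_{i\in J}\omega_ir_i\le\frac{2m}{\rho^2}, \tag{3.6}$$
*where $r$ is the weight before doubling. Algorithm 2 solves at most $4\sigma+4\sigma^{2/3}m^{1/3}$ Newton systems.*

*Proof* By Lemma 3.2, the energy stays in $[0,m]$ and never increases. A rejection lowers it by at least $\frac12\rho^2\sum_{i\in J}\omega_ir_i$. This proves (3.6).

Since $\omega_ir_i\ge1$ and $m\le\sigma\rho^3$, there are at most $2m/\rho^2\le2\sigma\rho$ rejections. There are $N\le2\sigma\rho$ acceptances. Finally, $4\sigma\rho\le4\sigma+4\sigma^{2/3}m^{1/3}$. $\square$

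Let $S$ be the set of indices for which $2^{\ell_i}\phi(z_i)>1$ at termination. Outside $S$ the weights equal one throughout.

**Lemma 3.4** *At every stage of Algorithm 2, including termination, the weights $r_i=2^{\ell_i}\phi(z_i)$ satisfy*
$$\sum_{i\in S}\omega_ir_i\le(\sigma+5)^2m. \tag{3.7}$$
*At termination, $z\le\frac12\mathbf e$.*

*Proof* The final vector $z$ is an average of vectors $|u|$ with $\langle u,u\rangle\le m$. Hence $\langle z,z\rangle\le m$. An index of $S$ either has $z_i>\frac14$ at termination or belongs to some rejection set $J$. By (3.6) and $\rho\ge1$,
$$\sum_{i\in S}\omega_i\le16m+2m=18m .$$

At a given stage, let $W$ be the current value of $\sum_{i\in S}\omega_ir_i$ plus the total increase of this sum in all later rejections. A rejection increases the sum by exactly $\sum_{i\in J}\omega_ir_i$. So initially $W\le20m$ by (3.6), and a rejection leaves $W$ unchanged.

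At an acceptance we have $\sigma|u_i|/N\le1$. Thus $r_i$ is multiplied by at most $\exp(\sigma|u_i|/N)\le1+2\sigma|u_i|/N$. By the Cauchy-Schwarz inequality and Lemma 3.2(i), $W$ increases by at most
$$\frac{2\sigma}N\sum_{i\in S}\omega_ir_i|u_i|\le\frac{2\sigma}N\sqrt{Wm}.$$
Therefore $\sqrt W$ increases by at most $\sigma\sqrt m/N$. As there are $N$ acceptances, $\sqrt W\le(\sqrt{20}+\sigma)\sqrt m$ throughout, which gives (3.7).

If $z_i>\frac12$ for some $i$, then $i\in S$ and
$$\omega_ir_i>\exp(\sigma/4)=\exp(7.5)\,n^2>35^2n^2 .$$
On the other hand, $\sigma+5=35+8\log n\le35\sqrt n$ and $m\le n$. This contradicts (3.7). $\square$

**Lemma 3.5** *Under (3.2), Algorithm 2 returns a $\Gamma$-direction with $\Gamma=2\sigma$ and $|\Delta x|\le\hat x/2$.*

*Proof* Let $(u^j,v^j)$, $j=1,\dots,N$, be the accepted directions, and let $r^j$ be the weights used to compute them. Their average $(\bar u,\bar v)$ is a direction. By Lemma 3.4, $|\bar u|\le z\le\frac12\mathbf e$. This gives $|\Delta x|\le\hat x/2$ and condition (i) of Definition 2.2.

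Averaging (3.4), we obtain
$$\bar u+\bar v=-\theta\mathbf e-g,\qquad g:=\frac1N\sum_{j=1}^N(r^j-\mathbf e)u^j .$$
The vector $g$ vanishes outside $S$. By the Cauchy-Schwarz inequality, (3.7) and Lemma 3.2(i),
$$\langle\mathbf e,|g|\rangle\le\max_j\sum_{i\in S}\omega_ir_i^j|u_i^j|\le(\sigma+5)m .$$
Next, we have the identity
$$(\mathbf e+\bar u)(\mathbf e+\bar v)-(1-\theta)\mathbf e=-\bar u^2-\theta\bar u-g(\mathbf e+\bar u).$$
Here $\langle\bar u,\bar u\rangle\le m$, and hence $\theta\langle\mathbf e,|\bar u|\rangle\le m$. The $\omega$-weighted $\ell_1$-norm of the right-hand side is therefore at most
$$2m+\tfrac32(\sigma+5)m\le2\sigma m,$$
because $\sigma\ge30$. Multiplying by $\mu$ and using $\mu m=\theta^2\hat x^T\hat s$, we get condition (ii). $\square$

## 4 Complexity analysis

We first count the indices that Algorithm 1 shifts. Let $K:=\{i:\xi_i+\zeta_i>0\}$ at termination.

**Lemma 4.1** *In Algorithm 1 the shifts never decrease. At the start of every outer iteration and at termination,*
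$$\hat x,\hat s>0,\qquad\hat x\hat s\ge\mu\mathbf e,\qquad\hat x^T\hat s\le5n\mu. \tag{4.1}$$
*At termination, $|K|<\eta n$ and $\hat x^T\hat s\le\epsilon\,(x^0)^Ts^0$.*

*Proof* Let $\omega^j$ be the vector $\hat x\hat s/\mu$ after $j$ outer iterations. By (2.2), $\omega^0\ge2\mathbf e$ and $\|\omega^0\|_1=4n$.

Suppose that $\hat x,\hat s>0$ and $\omega^j\ge\mathbf e$. Let $\omega'$ be the vector $\hat x\hat s/\mu$ after the next step and the update of $\mu$, but before the shifts are changed. By Definition 2.2(i), each pair $(\hat x_i,\hat s_i)$ then has a positive member. If $\omega_i'\ge1$, both members are positive. Otherwise the algorithm keeps a positive member and raises the other until the product equals $\mu$. Thus positivity is restored, no shift decreases, and
$$\omega_i^{j+1}=\max\{1,\omega_i'\}.$$

Since $\omega_i^j\ge1$, we have $|\omega_i^{j+1}-\omega_i^j|\le|\omega_i'-\omega_i^j|$. Put $\delta:=2\Gamma\theta^2$. Definition 2.2(ii) gives
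$$\|\omega^{j+1}-\omega^j\|_1\le\frac{\Gamma\theta^2}{1-\theta}\|\omega^j\|_1\le\delta\|\omega^j\|_1 .$$
Hence $\|\omega^j\|_1\le4n(1+\delta)^j$. By (2.3), $\delta T\le4\Gamma\theta L=\eta/5$, and so
$$(1+\delta)^T-1\le\exp(\eta/5)-1<\eta/4 .$$
This proves (4.1) by induction. It also gives
$$\sum_{j=0}^{T-1}\|\omega^{j+1}-\omega^j\|_1\le4n\big((1+\delta)^T-1\big)<\eta n .$$
Each $i\in K$ has $\omega_i^0\ge2$ and $\omega_i^j=1$ for some $j$, so it contributes at least one to this sum. Thus $|K|<\eta n$.

Finally, at termination,
$$\hat x^T\hat s\le5n\mu\le\tfrac54\exp(-L)\,(x^0)^Ts^0\le\epsilon\,(x^0)^Ts^0.\qquad\square$$

**Theorem 4.2** *Let $M$ be a $P_*(\kappa)$-matrix, let $(x^0,s^0)$ be well centered for (1.1), and let $0<\eta\le1$ and $0<\epsilon<1$. Algorithm 1 with the directions (3.1) solves*
$$\left\lceil\frac{10(1+2\kappa)}{\eta}\log^2\frac2\epsilon\right\rceil$$
*Newton systems. It returns $(x,s)$ with $s=Mx+q$ and a set $K$ with $|K|<\eta n$ such that*
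$$x_i,s_i>0\quad(i\notin K),\qquad\sum_{i\notin K}x_is_i\le\epsilon\,(x^0)^Ts^0 .$$

*Proof* Take $\Gamma=(1+2\kappa)/2$, as in Lemma 3.1, and apply Lemma 4.1. Outside $K$ the shifted and unshifted variables coincide, and all shifted products are positive. $\square$

We now come to the main result.

**Theorem 4.3** *Let a well-centered point $(y^0,x^0,s^0)$ for (1.3) be given, and let $f^*$ be the optimal value. Let $0<\eta\le1$, $0<\epsilon<1$, $L=\log(2/\epsilon)$ and $\sigma=30+8\log n$. Algorithm 1 with the directions of Algorithm 2 returns a point $y$ such that*
$$\big|\{i:a_i^Ty\le b_i\}\big|<\eta n,\qquad f(y)\le f^*+\epsilon\,(x^0)^Ts^0 .$$
*The number of Newton systems is at most*
$$47\,\sigma\Big(\frac n\eta\Big)^{1/3}L^{4/3}+\frac{320\,\sigma^2L^2}{\eta}. \tag{4.2}$$

*Proof* Take $\Gamma=2\sigma$, so that $\theta=\eta/(40\sigma L)$. Whenever (4.1) holds, we have $\omega\ge\mathbf e$ and $m\le5\theta^2n\le n$. So Lemma 3.5 supplies a $\Gamma$-direction at each step of the induction in Lemma 4.1.

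These directions keep $\hat x$ positive. Hence $\xi$ is never changed, and $x=\hat x>0$ throughout. For $i\notin K$ we have $a_i^Ty-b_i=\hat s_i>0$. Since $\hat s\ge s$, Lemmas 2.1 and 4.1 give
$$f(y)\le f^*+x^T\hat s\le f^*+\epsilon\,(x^0)^Ts^0 .$$

By Lemma 3.3 and (2.3), the number of Newton systems is at most
$$\frac{2L}\theta\Big(4\sigma+4\sigma^{2/3}(5n\theta^2)^{1/3}\Big)=\frac{320\,\sigma^2L^2}\eta+8\cdot200^{1/3}\,\sigma\Big(\frac n\eta\Big)^{1/3}L^{4/3},$$
and $8\cdot200^{1/3}<47$. $\square$

**Remark 4.4** The output of Theorem 4.3 is a strictly feasible primal-dual point, with gap at most $\epsilon(x^0)^Ts^0$, for the problem with right-hand side $b-\zeta$. Here $\zeta\ge0$ has fewer than $\eta n$ nonzero entries. Neither theorem bounds the size of the shifts or the distance to an exact solution. Any inequality, including a sign constraint written as a row of $A$, may be among the exceptions.

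**Remark 4.5** Theorem 4.2 allows exceptional $x_i$ to be negative. Requiring $x\ge0$ would make the task contain exact linear feasibility, already for $\kappa=0$.

To see this, take $B\in\mathbf R^{k\times k}$, $\beta\in\mathbf R^k$, and a $2k\times k$ Vandermonde matrix $G$ with distinct nodes. Write the constraints $w\ge0$ and $\pm G(Bw-\beta)\ge0$, with zero objective, as a skew-symmetric LCP of order $n=5k$. If $x\ge0$ and $Mx+q$ has at most $n/5$ negative entries, then $G(Bw-\beta)$ has at least $k$ zero entries. Hence $Bw=\beta$ and $w\ge0$.

Next we remove the starting point. Define
$$\mathcal N(n,\eta,L):=(n/\eta)^{1/3}L^{4/3}\log n+\eta^{-1}L^2\log^2n .$$

**Theorem 4.6** *Let $R\ge1$, $0<\eta\le1$ and $0<\epsilon<1$. Suppose that $\|a_i\|\le1$, $|b_i|\le R$, $\|c\|\le1$ and $0\preceq Q\preceq I$, and that (1.3) has a feasible point $y^*$ with $\|y^*\|\le R$. Without knowing $y^*$, one can compute $y$ such that*
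$$f(y)\le f(y^*)+\epsilon,\qquad\big|\{i:a_i^Ty<b_i-\epsilon\}\big|<\eta n .$$
*This takes $\mathcal O\big(\mathcal N(n,\eta,\log(2R/\epsilon))\big)$ Newton systems of a problem with $d+1$ variables and $2n$ constraints.*

*Proof* Put $\lambda:=\epsilon/R^2$ and $H:=3R^2/\epsilon^2$. Consider the problem
$$\min\ F(y,t):=f(y)+\tfrac\lambda2\|y\|^2+Ht\quad\text{subject to}\quad Ay+t\mathbf e\ge b,\quad t\mathbf e\ge0,$$
in which the constraint $t\ge0$ is written $n$ times.

Give every multiplier the value $H/(2n)$, and set
$$y^0:=(Q+\lambda I)^{-1}\Big(\frac H{2n}A^T\mathbf e-c\Big),\qquad t^0:=3\Big(\frac H\lambda+R\Big).$$
The dual equations hold, and $\|y^0\|\le(H/2+1)/\lambda\le H/\lambda$. Thus all $2n$ slacks lie in $[\frac23t^0,\frac43t^0]$. The point is therefore well centered, and its gap is at most
$$\tfrac43Ht^0\le8H^2/\lambda=72R^6/\epsilon^5 .$$

Apply Theorem 4.3 with fraction $\eta/2$ and accuracy $\epsilon^6/(144R^6)$. The output $(y,t)$ violates fewer than $\eta n\le n$ constraints. In particular it satisfies a copy of $t\ge0$. Moreover,
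$$F(y,t)\le F(y^*,0)+\epsilon/2\le f(y^*)+\epsilon .$$
It follows that $f(y)\le f(y^*)+\epsilon$.

We also have $f(y)+\frac\lambda2\|y\|^2\ge-1/(2\lambda)$ and $f(y^*)\le\frac32R^2$. Hence $Ht\le3R^2/\epsilon$, that is, $t\le\epsilon$. Each satisfied constraint $a_i^Ty+t\ge b_i$ thus gives $a_i^Ty\ge b_i-\epsilon$. $\square$

We return to Example 1.1, where the number of constraints may be infinite.

**Corollary 4.7** *Let $f,R,\epsilon$ be as in Theorem 4.6, and let $0<\eta\le\frac12$. Suppose that we can sample constraints $(a,b)\in\mathbf R^d\times\mathbf R$ from a distribution with $\|a\|\le1$ and $|b|\le R$. Suppose also that some $y^*$ with $\|y^*\|\le R$ satisfies $a^Ty^*\ge b$ almost surely. Then, with probability at least $1-\exp(-d)$, one can compute $y$ with*
$$f(y)\le f(y^*)+\epsilon,\qquad\Pr\,[a^Ty<b-\epsilon]<\eta .$$
*With $L=\log(2R/\epsilon)$, the number of Newton systems is*
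$$\mathcal O\big(d^{1/3}\eta^{-2/3}L^{4/3}\log^{4/3}(2d/\eta)+\eta^{-1}L^2\log^2(2d/\eta)\big).$$

*Proof* We use the following case of the sampling theorem of Li-Long-Srinivasan [21]. For halfspaces in $\mathbf R^{d+1}$, which have VC dimension $d+2$, a sample of size $n=\Theta(d\eta^{-1}\log(2/\eta))$ has the following property with probability at least $1-\exp(-d)$: every halfspace of measure at least $\eta$ contains at least $\eta n/2$ sample points.

Apply Theorem 4.6 to such a sample with fraction $\eta/2$. The halfspace $\{(a,b):a^Ty<b-\epsilon\}$ contains fewer than $\eta n/2$ sample points, so its measure is less than $\eta$. $\square$

In particular, suppose that labeled examples in the unit ball are separated with margin $\gamma$ by a hyperplane through the origin. Let $a$ be an example multiplied by its label, and take $f=0$, $b=1$, $R=1/\gamma$ and $\epsilon=\frac12$. For any fixed error rate, we find a single halfspace with that error rate from $d^{1/3}\operatorname{polylog}(2d/\gamma)$ Newton systems.

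Finally, for Example 1.2 the exceptional set can be eliminated by the reweighting method of Clarkson [22].

**Corollary 4.8** *Let $Q=I$, $c=0$, $\|a_i\|\le1$ and $|b_i|\le R$, where $R\ge1$. Suppose that (1.3) is feasible and has an optimal multiplier $x^*$ with $\|x^*\|_1\le R$ and at most $h$ nonzero entries, where $h\ge1$ is given. For $0<\epsilon<1$, one can compute $y$ with*
$$Ay\ge b-\epsilon\mathbf e,\qquad f(y)\le f^*+\epsilon .$$
*With $L=\log(2R/\epsilon)$, the number of Newton systems is*
$$\mathcal O\big(h^{4/3}n^{1/3}L^{4/3}\log^2n+h^2L^2\log^3n\big).$$

*Proof* The optimal solution is $y^*=A^Tx^*$, so $\|y^*\|\le R$. Put $\epsilon':=\epsilon^2/(2+2R)$ and start with weights $w=\mathbf e$.

In each round, write constraint $i$ exactly $\lceil nw_i/\|w\|_1\rceil$ times. This gives at most $2n$ constraints. Apply Theorem 4.6 to them with fraction $1/(4h)$ and accuracy $\epsilon'$. We obtain $y$ with $f(y)\le f^*+\epsilon'$, and the set $V:=\{i:a_i^Ty<b_i-\epsilon'\}$ satisfies
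$$\sum_{i\in V}w_i\le\|w\|_1/(2h).$$
If $Ay\ge b-\epsilon\mathbf e$, stop. Otherwise double the weights on $V$ and begin a new round.

Suppose that $V$ misses the support of $x^*$. By complementarity,
$$\tfrac12\|y-y^*\|^2=f(y)-f^*-\sum_ix_i^*(a_i^Ty-b_i)\le(1+R)\epsilon'=\tfrac12\epsilon^2,$$
and so the algorithm stops. Thus every unsuccessful round doubles a weight in the support of $x^*$. After $j$ such rounds,
$$2^{j/h}\le\|w\|_1\le n\exp\big(j/(2h)\big),$$
which gives $j\le6h\log n$. Each round uses $\mathcal O\big(\mathcal N(2n,1/(4h),L)\big)$ Newton systems, and the bound follows. $\square$

For $h\le n^{1/8-\gamma}$ with fixed $\gamma>0$ and polylogarithmic $L$, this bound is polynomially smaller than $\sqrt n$. No incoherence assumption on $A$ is needed.

## 5 Concluding remarks

We have shown that the factor $\sqrt n$ in the iteration bound can be lowered once a small fraction of the constraints may be crossed. For a fixed fraction and a well-centered start, it disappears for $P_*(\kappa)$-LCP if both members of an exceptional pair are released. For linear and convex quadratic programs it becomes $n^{1/3}$, up to logarithms, while dual feasibility and the comparison with the original optimum are retained. The price is a higher power of $\log(1/\epsilon)$.

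These results do not improve the bound for solving a general problem with no violations. Up to logarithms, both terms of (4.2) reach $\sqrt n$ when about $\sqrt n$ violations are allowed. We do not know whether fewer violations still permit a polynomial gain, or whether the exponent $1/3$ and the dependence on $\eta$ are optimal. Numerical tests and an extension to semidefinite optimization, with few negative eigenvalues in place of few violated constraints, are also left open.

## References

1. Calafiore, G, Campi, MC: Uncertain convex programs: randomized solutions and confidence levels. Math. Program. **102**, 25-46 (2005)
2. Long, PM, Servedio, RA: Algorithms and hardness results for parallel large margin learning. J. Mach. Learn. Res. **14**, 3105-3128 (2013)
3. Renegar, J: A polynomial-time algorithm, based on Newton's method, for linear programming. Math. Program. **40**, 59-93 (1988)
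4. Kojima, M, Megiddo, N, Noma, T, Yoshise, A: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol. 538. Springer, Berlin (1991)
5. Peng, J, Roos, C, Terlaky, T: Self-regular functions and new search directions for linear and semidefinite optimization. Math. Program. **93**, 129-171 (2002)
6. Bai, YQ, El Ghami, M, Roos, C: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. SIAM J. Optim. **15**, 101-128 (2004)
7. Ai, W, Zhang, S: An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. **16**, 400-417 (2005)
8. Lee, YT, Sidford, A: Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033 (2019)
9. Ma, H, Végh, LA, Vladu, A: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
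10. Jiang, S, Kyng, R, Zöcklein, G: Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026)
11. Mądry, A: Navigating central path with electrical flows: from flows to matchings, and back. In: Proc. 54th FOCS (2013)
12. Kathuria, T, Liu, YP, Sidford, A: Unit capacity maxflow in almost $O(m^{4/3})$ time. In: Proc. 61st FOCS (2020)
13. Vladu, A: Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. In: Proc. 57th STOC (2025)
14. Christiano, P, Kelner, JA, Mądry, A, Spielman, DA, Teng, SH: Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In: Proc. 43rd STOC (2011)
15. Chin, HH, Mądry, A, Miller, GL, Peng, R: Runtime guarantees for regression problems. In: Proc. 4th ITCS (2013)
16. Ene, A, Vladu, A: Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. In: Proc. 36th ICML (2019)
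17. Bai, YQ, El Ghami, M, Roos, C: A new efficient large-update primal-dual interior-point method based on a finite barrier. SIAM J. Optim. **13**, 766-782 (2003)
18. Cho, GM: Large-update interior point algorithm for $P_*$-linear complementarity problem. J. Inequal. Appl. (2014)
19. Monteiro, RDC, Adler, I, Resende, MGC: A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. Math. Oper. Res. **15**, 191-214 (1990)
20. Freund, RM: Theoretical efficiency of a shifted-barrier-function algorithm for linear programming. Linear Algebra Appl. **152**, 19-41 (1991)
21. Li, Y, Long, PM, Srinivasan, A: Improved bounds on the sample complexity of learning. J. Comput. Syst. Sci. **62**, 516-527 (2001)
22. Clarkson, KL: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42**, 488-499 (1995)
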